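# On the richness needed for uniqueness of overcomplete dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of signals, each built from $L$ of the $k$ atoms of a dictionary $\mathbf A$, may or may not determine that dictionary. Aharon, Elad and Bruckstein proved uniqueness when the spark of $\mathbf A$ exceeds $2L$, the signals are non-degenerate, and every support carries $L+1$ of them. They asked how far the resulting count of $(L+1)\binom kL$ signals can be lowered, and noted that $2k(L+1)$ suffice for their recovery procedure.

We show that if uniqueness among all $L$-sparse factorizations is to follow from the other two assumptions, in every dimension, then only about one signal per support can be saved. For fixed $L\ge2$ and growing $k$, the least number of signals, taken in groups of $L+1$ on distinct supports, is $(L+o(1))\binom kL$. The lower bound holds for every choice of the supports, and for groups of any size up to a small power of $k$. It comes from two full-spark trigonometric dictionaries in dimension $2L$ that have no atom in common, yet represent the same non-degenerate signals.

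*Keywords:* Dictionary learning; Uniqueness; Sparse representation; Spark; Matrix factorization; Lower bound

## 1. Introduction

Let the columns of $\mathbf B\in\mathbb R^{n\times N}$ be signals generated as

$$\mathbf B=\mathbf A\mathbf X, \tag{1}$$

where the dictionary $\mathbf A\in\mathbb R^{n\times k}$, $n<k$, has normalized columns (atoms), and each column of $\mathbf X$ has $L$ non-zeros. A dictionary learning algorithm looks for $k$ atoms that represent every signal with at most $L$ terms. We would like to know that any such solution is $\mathbf A$.

Aharon, Elad and Bruckstein [1] gave a deterministic guarantee based on three assumptions. *Support* asks that any $2L$ atoms be independent. *Non-degeneracy* excludes accidental dependencies among $L+1$ signals. *Richness* asks for a group of $L+1$ signals on each of the $\binom kL$ supports. The last assumption looks wasteful, since an atom can be computed by intersecting the spans of just two groups. Indeed, Section 4 of [1] ends by asking how few signals would do, and observes that $2k$ well-chosen groups suffice for this computation.

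In this work we determine, for fixed $L\ge2$ and large $k$, how far Richness can be relaxed when the other two assumptions are kept as they are. In Section 3 we show that a fraction $L/(L+1)+o(1)$ of the groups guarantees uniqueness. Section 4 contains the main result, which is that no smaller fraction does, however the groups are chosen. The examples lie in dimension $n=2L$, and their second dictionary contains none of the original atoms. Section 5 combines the two bounds. It also shows that no list of $O(k)$ supports, with arbitrary repetitions, gives such a guarantee.

The constant has a simple source. A second dictionary has $\binom kL$ supports of its own, and Non-degeneracy allows each of them to carry $L$ unrelated signals. We show that almost all of this capacity can be used without creating any forbidden dependency.

*Note:* Asymptotic notation refers to $k\to\infty$ with $L$ fixed. "With high probability" means with probability tending to one.

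## 2. Prior art—Uniqueness of the dictionary

### 2.1. Preliminaries

The *spark* $\sigma\{\mathbf A\}$ is the least size of a dependent set of atoms. If $\sigma\{\mathbf A\}>2L$, a signal has at most one representation with $L$ or fewer atoms [2]. We write $[k]=\{1,\dots,k\}$, and $\mathbf A_S$ for the columns indexed by $S$.

A *design* is a list $S_1,\dots,S_N$ of $L$-subsets of $[k]$. Its *multiplicity* is the largest number of times that a set is listed. A *realization* of the design is a factorization (1), in any dimension $n<k$, in which $\mathbf A$ has full rank and normalized columns, column $\nu$ of $\mathbf X$ has support $S_\nu$, and the following assumptions of [1] hold:

1. *Support:* $\sigma\{\mathbf A\}>2L$.
2. *Non-degeneracy:* Any $L+1$ signals have rank $L$ if they all have the same support, and rank $L+1$ otherwise.

We call a design *conclusive* if each of its realizations is unique. This means that whenever $\mathbf B=\mathbf A'\mathbf X'$, with $k$ normalized atoms and at most $L$ non-zeros per column, the two factorizations differ by a signed permutation.

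### 2.2. Known results

Theorem 3 of [1] concerns designs that use all supports. As Hillar and Sommer [3] point out, its proof imposes the assumptions on the second factorization as well. The proof of their Theorem 2 removes this restriction by a pigeonhole argument, and shows that the design listing every support $L+1$ times is conclusive. Garfinkle and Hillar [4] need only $k$ supports and do not assume Non-degeneracy across supports, but they place more than $(L-1)\binom kL$ signals on each.

Far fewer signals are needed for square dictionaries. Order $k\log k$ suffice with random sparse coefficients [5], and Cohen and Gillis [6] give deterministic conditions involving $O(k^3/(k-L)^2)$ signals. For fixed $L$ the latter is linear in $k$.

The lower bounds known to us are small as well. Counting parameters gives $k(n-1)/(n-L)$, see [7], and random supports add a coupon-collector bound of order $(k/L)\log k$ [5]. An ambiguous set of $k^3-2k^2$ signals appears in [6], for $L=k-1$, which is outside the Support assumption. Awasthi and Vijayaraghavan [8] obtain ambiguity from $\pm1$ coefficients on specially chosen supports. We know of no earlier lower bound of order $\binom kL$ under the two assumptions above.

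### 2.3. Borrowed tools

Our atoms lie on a rational acnodal curve. Its group law is classical, and is used in the study of ordinary lines and hyperplanes by Green and Tao [9] and by Lin and Swanepoel [10]. We bound the number of unlikely extensions of a fixed set in the manner of Shelah and Spencer [11]. For this we use the sunflower lemma [12]: for given $s$ and $Q$, every sufficiently large family of $s$-element sets contains $Q$ sets whose pairwise intersections are all equal.

We also use Hall's theorem and the Chernoff and Hoeffding bounds. The latter apply to the number of sets, in a fixed disjoint collection, that are contained in a uniformly random subset of given size, because the corresponding indicators are negatively associated [13,14].

## 3. Uniqueness with fewer groups

We begin with the positive result, which refines the pigeonhole argument of [3]. Let $\mathcal F$ be a family of distinct supports. For $U\subseteq[k]$, let $D(U)$ be the number of $L$-subsets of $[k]$ that meet $U$, and $F(U)$ the number of members of $\mathcal F$ that do.

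**Theorem 1.** *Let $L\ge2$, and suppose that every non-empty $U\subseteq[k]$ satisfies*

$$F(U)>\frac{L}{L+1}D(U)+|U|\binom{k-2}{L-2}. \tag{2}$$

*Then the design that lists each member of $\mathcal F$ exactly $L+1$ times is conclusive. There are such families with $|\mathcal F|\le\left(\frac L{L+1}+o(1)\right)\binom kL$.*

**Proof.** Take a realization and a second factorization $\mathbf A'\mathbf X'$. Let $U$ index the atoms of $\mathbf A$ that are parallel to no atom of $\mathbf A'$. After a signed permutation, $\mathbf a'_i=\mathbf a_i$ for $i\notin U$. If $U$ is empty, Support gives $\mathbf X'=\mathbf X$. Suppose that it is not.

Call a member $S$ of $\mathcal F$ that meets $U$ *retained* if $\operatorname{span}\mathbf A_S=\operatorname{span}\mathbf A'_T$ for some $L$-set $T$. In that case the expansion of some $\mathbf a'_l$, $l\in T$, in the basis $\mathbf A_S$ involves an atom indexed by $U$. By the definition of $U$, this expansion has at least two terms. Since sparse representations are unique, $l\in U$, and $\mathbf a'_l$ lies in at most $\binom{k-2}{L-2}$ of the spaces $\operatorname{span}\mathbf A_S$. Hence at most $|U|\binom{k-2}{L-2}$ supports are retained.

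Now consider the signals whose supports meet $U$ and are not retained. Assign to each an $L$-set $T$ containing its support in $\mathbf X'$. This set meets $U$, since otherwise the signal would have two sparse representations over $\mathbf A$. No $T$ receives $L+1$ of these signals. If it did, Non-degeneracy would force them to share a support $S$ and to span $\operatorname{span}\mathbf A_S$, so that $S$ would be retained. Therefore

$$(L+1)\left(F(U)-|U|\binom{k-2}{L-2}\right)\le L\,D(U),$$

contrary to (2).

For the last claim, fix a small $\eta>0$ and include each support independently with probability $L/(L+1)+\eta$. Since $D(U)\ge|U|\binom{k-1}{L-1}/L$, the last term of (2) is $O(D(U)/k)$. For large $k$, Hoeffding's bound shows that (2) fails for a given $U$ with probability at most $\exp(-\eta^2|U|(k-1)/(2L))$. The sum over all non-empty $U$ tends to zero. With high probability we also have $|\mathcal F|\le(L/(L+1)+2\eta)\binom kL$. □

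## 4. Non-uniqueness of the factorization

We now turn to the lower bound. Put

$$\varepsilon=\frac1{2L(L+1)},\qquad \delta=\frac{\varepsilon}{2(L+1)}.$$

The second dictionary in the next theorem has $k'$ atoms, and may be smaller than the first.

**Theorem 2.** *Fix $L\ge2$ and $0<\eta<1$. Let $k$ be sufficiently large, and let $k/2\le k'\le k$. Every design of multiplicity at most $k^\delta$ with*

$$N\le(1-\eta)L\binom{k'}L$$

*has a realization $\mathbf B=\mathbf A\mathbf X$ in dimension $n=2L$, with any $L$ or fewer signals independent, that admits a second factorization $\mathbf B=\mathbf A'\mathbf X'$ in which*

(i) *$\mathbf A'$ has $k'$ normalized atoms and spark $2L+1$;*

(ii) *each column of $\mathbf X'$ has exactly $L$ non-zeros;*

(iii) *no atom of $\mathbf A'$ is parallel to an atom of $\mathbf A$.*

**Proof.** The construction has four stages. We first place both dictionaries on a curve, so that two spans meet whenever certain labels sum to zero. We then choose the labels at random and give each signal a second support. The third stage shows that in any small set of signals, one can be deformed while the others stay fixed. The fourth deduces Non-degeneracy from this freedom.

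### Stage 1: Placing the atoms on a curve

For a complex number $t\ne0$ define

$$\mathbf a(t)=\left(t^{1-L},t^{2-L},\dots,t^{L-1},\;t^L+t^{-L}\right)^{\mathrm T}\in\mathbb C^{2L}.$$

**Lemma 1.** *The vectors $\mathbf a(t)$ at any $2L-1$ or fewer distinct nodes are independent. At $2L$ distinct nodes $t_v$ they are dependent if and only if $\prod_vt_v=1$. In that case the dependency is unique up to scale, with coefficients*

$$x_v=\frac{t_v^{L-1}}{\prod_{u\ne v}(t_v-t_u)}. \tag{3}$$

**Proof.** The first $2L-1$ coordinates form a Vandermonde matrix with rescaled columns. This gives the first claim, and shows that (3) is the only candidate for a dependency. Let $P(t)=\prod_v(t-t_v)$. Summing residues, the last coordinate of $\sum_vx_v\mathbf a(t_v)$ is

$$\sum_v\frac{t_v^{2L-1}+t_v^{-1}}{P'(t_v)}=1-\frac1{P(0)},$$

and $P(0)=\prod_vt_v$. □

Let $I=[k]$, and let $I'$ be a disjoint set of size $k'$. We call their elements *vertices*, and set $s_v=1$ on $I$ and $s_v=-1$ on $I'$. Take a prime $p$ with $k^{L-\varepsilon}\le p\le2k^{L-\varepsilon}$. Choose *labels* $z_v\in\mathbb Z_p$ by independent, uniformly random injections of $I$ and of $I'$. Fix a transcendental $\alpha$ with $|\alpha|=1$, put $\zeta=e^{2\pi\mathrm i/p}$, and define the distinct nodes

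$$t_v=\alpha^{s_v}\zeta^{z_v}=e^{\mathrm i\theta_v}. \tag{4}$$

The atom of the vertex $v$ is the normalization of

$$\left(1,\cos\theta_v,\sin\theta_v,\dots,\cos(L-1)\theta_v,\sin(L-1)\theta_v,\cos L\theta_v\right)^{\mathrm T}.$$

The vertices of $I$ give $\mathbf A$, and those of $I'$ give $\mathbf A'$. The displayed vector is the image of $\mathbf a(t_v)$ under a fixed invertible matrix, so we may test dependence using $\mathbf a(t_v)$. A product of $2L$ nodes from one dictionary is $\alpha^{\pm2L}$ times a root of unity, and is not $1$. By Lemma 1, both dictionaries have spark $2L+1$, and no two of the atoms are parallel.

A *link* is a pair $e=(\nu,T)$, with $\nu\in[N]$ and $T$ an $L$-subset of $I'$. Write $S(e)=S_\nu$, $T(e)=T$ and $V(e)=S_\nu\cup T$. The link is *balanced* if the labels on $V(e)$ sum to zero. Its nodes then have product $1$, and (3) gives a signal

$$\mathbf b_e=\sum_{v\in S(e)}x_v\mathbf a(t_v)=-\sum_{v\in T(e)}x_v\mathbf a(t_v). \tag{5}$$

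The unique dependency among the corresponding real atoms can be scaled to be real. Thus (5) yields a real signal with support exactly $S(e)$ over $\mathbf A$, and exactly $T(e)$ over $\mathbf A'$. It remains to choose one balanced link for each $\nu$ so that these signals are non-degenerate.

From here on, a *family* $J$ is a non-empty set of at most $L+1$ balanced links, and $V(J)$ is the union of their vertex sets. A vertex of $V(J)$ is *private* if it belongs to just one link of $J$, and *shared* otherwise.

Treat the nodes as variables, and multiply the first sum in (5) by the Vandermonde product on $V(e)$. The entries of the resulting vector $\widehat{\mathbf b}_e$ are Laurent polynomials with integer coefficients. Fix an integer $H=H(L)\ge2$ such that, for every family $J$, all exponents in all minors of $(\widehat{\mathbf b}_e)_{e\in J}$ lie in $[-H/2,H/2]$.

Let $\mathbf R(J)$ be the matrix whose rows are all the integer vectors $\mathbf c\in[-H,H]^{V(J)}$ with $\sum_vc_vz_v=0$ in $\mathbb Z_p$. These include the *incidence rows*, which are the indicator vectors of the sets $V(e)$, $e\in J$. Let $\Lambda(J)$ be the real null-space of $\mathbf R(J)$. For large $p$, any integer matrix with at most $2L(L+1)$ columns and entries bounded by $H$ has the same rank over $\mathbb R$ and over $\mathbb Z_p$.

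### Stage 2: Assigning the second supports

Put $M=\binom{k'}L/p=\Theta(k^\varepsilon)$ and $h=k^\delta$. Write $z(S)$ for the sum of the labels on $S$.

**Lemma 2.** *With high probability, for every $c\in\mathbb Z_p$ there are at most $(1-\eta/2)LM$ indices $\nu$ with $z(S_\nu)=c$, and at least $(1-\eta/4)M$ $L$-subsets $T\subseteq I'$ with $z(T)=-c$.*

**Proof.** Let $\mathcal S$ be either the design or the list of all $L$-subsets of $I'$, and let $Z_c$ count its members with sum $c$. It suffices to show that, with high probability, $\bigl|Z_c-|\mathcal S|/p\bigr|\le\eta M/4$ for all $c$.

Let $L\ge3$. Since $k^2/p\to0$, independent uniform labels are distinct with high probability, so we may use those instead. For a fixed integer $Q$, expand the central moment of $Z_c$ of order $2Q$ as a sum over $2Q$-tuples of members of $\mathcal S$. A term vanishes if some vertex occurs in exactly one set of the tuple. Otherwise the union of the sets has $u\le LQ$ vertices. If their indicator vectors have rank $r$ over $\mathbb Z_p$, then $u\le Lr$, and expanding the product bounds the term by $4^Qp^{-r}\le4^Qp^{-u/L}$. There are $O(k^uh^{2Q})$ tuples with a given $u$, so the moment is $O(h^{2Q}M^Q)$. A given $c$ therefore fails with probability $O((h^2/M)^Q)$. As $h^2\le k^{\varepsilon/3}$, this is $o(1/p)$ for large $Q$.

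Let $L=2$, and let $k_0\in\{k,k'\}$ be the size of the ground set. The $(p-1)/2$ two-element sets $\{x,c-x\}$ are disjoint. The number $m$ of them inside the image of the labeling has mean $\binom{k_0}2/p=\Theta(M)$, and obeys the Chernoff bound (Section 2.3). Given an image with $m=O(M)$, their preimages are distributed as $m$ independent uniform pairs conditioned on being disjoint. Disjointness has probability $1-o(1)$, since $M^2=o(k)$. Now $Z_c$ is the sum of the multiplicities of these pairs in $\mathcal S$. For a uniform pair, the multiplicity lies in $[0,h]$ and has mean $|\mathcal S|/\binom{k_0}2\le2$. By Hoeffding's bound, the total failure probability is $\exp(-\Omega(M/h^2))=o(1/p)$. □

Next, *mark* each link with probability $q=(\log k)^2/M$, independently of the other links and of the labels. A link is *available* if it is marked and balanced. We shall discard the available links that take part in unlikely configurations.

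For a family $J$ and a non-empty $Y\subseteq V(J)$, let $r(Y)$ be the rank of the columns of $\mathbf R(J)$ indexed by $Y$, and let $j(Y)$ be the number of links of $J$ that meet $Y$. Call $Y$ *light* if

$$|Y|<L\,r(Y),\qquad\text{or}\qquad |Y|=L\,r(Y)\ \text{ and }\ r(Y)<j(Y).$$

Since $1\le j(Y)\le L+1$ and $r(Y)\le1/\varepsilon$, a light set satisfies

$$k^{|Y|}p^{-r(Y)}(hq)^{j(Y)}\le k^{|Y|-Lr(Y)+\varepsilon(r(Y)-j(Y))+\varepsilon/2+o(1)}\le k^{-\varepsilon/2+o(1)}. \tag{6}$$

A family $J$ of available links *spoils* its member $f$ if every set $Y$ with

$$T(f)\subseteq Y\subseteq V(J)\setminus S(f) \tag{7}$$

is light. A link is *spoiled* if some family spoils it.

**Lemma 3.** *There is a constant $K=K(L)$ such that, with high probability, no index $\nu$ has more than $K$ spoiled links.*

**Proof.** For a pair $(J,f)$, list $V(J)$ in some order. The *type* of the pair records which positions lie in $I$, which positions form each link, which link is $f$, and the set of rows of $\mathbf R(J)$. The number of types is bounded in terms of $L$.

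Fix an integer $Q>2/\varepsilon^2$. Suppose that some $\nu$ has more than $K$ spoiled links, and choose a spoiling family for each. If $K$ is large enough, the sunflower lemma and the pigeonhole principle give $Q$ of these pairs, all of one type, and a set $Y$ of positions with the following property. The $Q$ vertex lists agree outside $Y$, and all their entries in $Y$ are distinct.

The links $f$ have the same $S(f)$ and different $T(f)$, so $Y$ misses $S(f)$ and meets $T(f)$. If $Y$ contains $T(f)$, it is light. If not, keep only the link $f$ and its incidence row, and replace $Y$ by $Y\cap T(f)$. This set has fewer than $L$ elements, rank one, and meets one link. In both cases (6) holds.

We bound the expected number of such configurations. There are $O(k^{1/\varepsilon+Q|Y|})$ choices of vertices. Given these, there are at most $h^{Qj(Y)}$ choices of the links that meet the copies of $Y$. These links are distinct, so all are marked with probability $q^{Qj(Y)}$. The required relations on the labels have rank at least $Qr(Y)$, because they are block diagonal on the copies of $Y$. They hold with probability $O(p^{-Qr(Y)})$. By (6), the expectation is at most $k^{1/\varepsilon-Q\varepsilon/2+o(1)}$, which tends to zero. □

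We claim that, with high probability,

> (∗) one available, unspoiled link can be chosen for each $\nu$, with no set $T$ used more than $L$ times.

Suppose that the conclusions of Lemmas 2 and 3 hold and (∗) fails. The choice splits according to the value $c=z(S_\nu)$. By Hall's theorem there are, for some $c$, a set of $x$ indices and a collection $\mathcal T$ with $L|\mathcal T|<x$, such that all available unspoiled links of these indices lead into $\mathcal T$. By Lemma 2, at least $\eta M/4$ sets of sum $-c$ lie outside $\mathcal T$. Each of the $x$ indices has at most $K$ marked links to those sets.

Condition on labels that satisfy Lemma 2. For given indices and $\mathcal T$, the last event has probability at most $\exp(-x\eta(\log k)^2/32)$, by the Chernoff bound. There are at most $N^x(k^L+1)^x$ choices of the indices and $\mathcal T$. The sum over $x\ge1$ tends to zero, which proves the claim.

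We fix labels, marks and links as in (∗). The rest of the proof is deterministic.

### Stage 3: Finding a link that can move

**Lemma 4.** *Let $J$ be a family of available, unspoiled links. Then:*

(a) *For each $e\in J$, the $L^2$ differences $z_i-z_l$, with $i\in S(e)$ and $l\in T(e)$, are distinct.*

(b) *$|V(J)|\ge L(|J|+1)$.*

(c) *If $|J|\ge2$, some non-zero $\mathbf w\in\Lambda(J)$ is supported on the private vertices of a single link.*

**Proof.** In each part we show that a failure would spoil a link.

*Part (a).* If two differences agree, they involve distinct vertices $l,l'\in T(e)$, since the labels on $I$ are distinct. In the family $\{e\}$ this gives $r(T(e))\ge2$. So $T(e)$ is light and $e$ is spoiled.

*A peeling procedure.* For the other parts, let $Y\subseteq V(J)$ be non-empty. Form the incidence matrix whose rows are the links that meet $Y$ and whose columns are $Y$. While the rows are dependent, remove a minimal dependent set of rows, called a *block*, together with every column in which the block has a non-zero entry. Let $J_0$ and $Y_0$ be the remaining rows and columns, and put

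$$j_0=|J_0|,\qquad \rho=j_0+\sum_{\text{blocks }J'}(|J'|-1).$$

The removals put the matrix in block triangular form, so its rank is at least $\rho$. In particular $r(Y)\ge\rho$. By minimality, each removed vertex belongs to at least two links of its block. A vertex of $Y_0$ belongs only to links of $J_0$.

A family $J'$ that satisfies (b) has at most $2L|J'|-|V(J')|\le L(|J'|-1)$ shared vertices. Hence, if all blocks satisfy (b),

$$|Y\setminus Y_0|\le L(\rho-j_0). \tag{8}$$

Given (8), the set $Y$ is light if $j_0=0$, because then $|Y|\le L\rho$ and $\rho<j(Y)$. It is also light if

$$|Y_0|<L\bigl(j_0+r(Y)-\rho\bigr). \tag{9}$$

*Part (b).* Let $J$ be a minimal family violating (b), and put $j=|J|\ge2$. Choose $f\in J$ with the fewest private vertices in $S(f)$, say $a$ of them. Let $Y$ satisfy (7).

Suppose that $J$ itself is a block. Then every vertex of $Y$ is shared. Of the $2Lj$ incidences between links and vertices, at least $2L-a$ are at vertices of $S(f)$, and at least $a$ more are at private vertices of another link. None of these is in $Y$. Thus $|Y|\le L(j-1)$, which is (8) with $j_0=0$, and $Y$ is light.

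Otherwise all blocks satisfy (b), so (8) holds, and we may assume $j_0>0$. If $j_0<j$, then

$$|Y_0|\le|V(J)|-|V(J\setminus J_0)|<L(j+1)-L(j-j_0+1)=Lj_0.$$

If $j_0=j$, then $|Y_0|\le|V(J)|-L<Lj_0$. In both cases (9) holds. So $J$ spoils $f$, a contradiction.

*Part (c).* Suppose that, for every link, the columns of $\mathbf R(J)$ at its private vertices are independent. If some link $e$ has two or more private vertices in $T(e)$, take it as $f$. Otherwise choose $f$ with the fewest private vertices in $S(f)$. We show that every $Y$ satisfying (7) is light. By (b), inequality (8) holds, and we may assume $j_0>0$.

Let $m$ be the largest number of private vertices that one link has in $Y$, with $m=1$ if there are none. Among $m$ private columns of one link, the combinations whose coefficients sum to zero form a space of dimension $m-1$ that vanishes on all incidence rows. Therefore

$$r(Y)\ge\rho+m-1, \tag{10}$$

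and by (9) it suffices to prove $|Y_0|<L(j_0+m-1)$. Counting shared and private vertices gives $|Y_0|\le L(j_0-1)+mj_0$. This settles the case $j_0<L$.

Let $j_0\ge L$. At most one row can have been removed, and the initial matrix has no zero row. So nothing was removed: $Y_0=Y$, and $J_0$ consists of all links that meet $Y$. Let $\omega\le mj_0$ be the number of private vertices in $Y$. Let $d$ be the number of incidences between links of $J_0$ and vertices outside $Y$. The link $f$ alone gives $d\ge L$. Since $2|Y|\le2Lj_0-d+\omega$, it suffices to prove

$$\omega-d<2L(m-1). \tag{11}$$

*Case $m\ge2$.* We have $\omega-d\le m(L+1)-L\le2L(m-1)$. Thus (11) holds unless $L=m=2$, $j_0=3$, $\omega=6$ and $d=2$. In that event $Y=V(J)\setminus S(f)$, $|Y|\le8$, and all four vertices of $f$ are private. The argument for (10), applied to all columns, gives $\operatorname{rank}\mathbf R(J)\ge3+3$. If $r(Y)\le4$, two independent relations modulo $p$ would be supported on $S(f)$. Both labels there would be zero, although they are distinct. Hence $r(Y)\ge5$, and $Y$ is light.

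In the remaining cases $m=1$. Since $T(f)\subseteq Y$, the link $f$ was chosen by the second rule, and no $T(e)$ has two private vertices. For (11) it suffices to show that $d>j_0$.

*Case $m=1$, $j_0=L$.* Suppose that $d=L$, so that all links of $J_0$ other than $f$ lie inside $Y$. There is at most one link $g$ outside $J_0$, and it misses $Y$. All of $T(g)$ would then be private, which is excluded. So $J=J_0$, and all $L\ge2$ vertices of $S(f)$ are private. But every other link has at most one private vertex, contrary to the choice of $f$.

*Case $m=1$, $j_0=L+1$.* If $S(f)$ has two shared vertices, then $d\ge L+2$. Otherwise, by the choice of $f$, every $S(e)$ has at most one shared vertex. We claim that every $S(e)$ has a vertex outside $Y$. This is clear if it has two private vertices. The only other possibility is that $L=2$ and $S(e)$ has a shared vertex. There are then only three links, so this is the only shared vertex in $I$. By the choice of $f$ it lies in $S(f)$, and hence outside $Y$. The claim gives $d\ge2L\ge L+2$.

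Thus $J$ spoils $f$, a contradiction. □

### Stage 4: Verifying non-degeneracy

Let $J$ be a family of chosen links whose signals form a minimal dependent set. The signals are non-zero, so $|J|\ge2$. We shall show that $|J|=L+1$ and that all its links have the same $S(e)$.

We first replace the nodes (4) by the continuous family

$$t_v=\exp(y_v+s_v\gamma),\qquad \mathbf y\in\Lambda(J),\quad\gamma\in\mathbb R. \tag{12}$$

**Lemma 5.** *Let $\Phi$ be a Laurent polynomial in $(t_v)_{v\in V(J)}$ with integer coefficients and exponents in $[-H/2,H/2]$. Then $\Phi$ vanishes at (4) if and only if it vanishes identically on (12).*

**Proof.** Call two exponent vectors equivalent if their difference $\mathbf c$ satisfies $\sum_vc_vs_v=0$ and $\sum_vc_vz_v=0$ in $\mathbb Z_p$. The number $\alpha$ is transcendental, any $p-1$ distinct $p$th roots of unity are independent over $\mathbb Q$, and $\Phi$ has fewer than $p$ terms. So $\Phi$ vanishes at (4) exactly when its coefficients sum to zero in every equivalence class.

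The congruence says that $\mathbf c$ is a row of $\mathbf R(J)$. By the equality of ranks noted in Stage 1, this holds exactly when $\mathbf c\perp\Lambda(J)$. Hence two exponent vectors are equivalent exactly when they give the same exponential function of $(\mathbf y,\gamma)$. Distinct exponential functions are independent, and the lemma follows. □

Take $\mathbf w$ from Lemma 4(c), supported on the private vertices of a link $e$, and write $S=S(e)$, $T=T(e)$. The entries of $\mathbf w$ sum to zero, since $\mathbf w$ is orthogonal to the incidence row of $e$.

Apply Lemma 5 to the minors from Stage 1, and to the binomials $t_u-t_v$ and $t_it_{l'}-t_{i'}t_l$. Together with Lemma 4(a), it shows that for almost every $(\mathbf y,\gamma)$:

- the nodes (12) are distinct;
- the differences $y_i-y_l$, with $i\in S$ and $l\in T$, are distinct;
- the signals of $J\setminus\{e\}$, evaluated at (12), are independent.

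Fix such a point. For given $\mathbf y$ we shall exclude finitely many further values of $\gamma$. Let $W$ be the complex span of the signals of $J\setminus\{e\}$ at this point, so that $\dim W=|J|-1\le L$.

Now move the nodes along

$$t_v(\tau)=\exp(y_v+s_v\gamma+\tau w_v),\qquad\tau\in\mathbb C.$$

Only the signal of $e$ changes. The minors of order $|J|$ vanish for real $\tau$ by Lemma 5, and hence for all $\tau$. So $\mathbf b_e(\tau)\in W$ whenever the nodes of $e$ are distinct.

If $i\in S$, $l\in T$ and $w_i\ne w_l$, the nodes $t_i(\tau)$ and $t_l(\tau)$ *collide* at the times

$$\tau_0=\frac{y_l-y_i-2\gamma+2\pi\mathrm i\,\kappa}{w_i-w_l},\qquad\kappa\in\mathbb Z.$$

Outside finitely many values of $\gamma$, different pairs $(i,l)$ give different real parts of $\tau_0$, and no other two nodes of $e$ coincide at $\tau_0$. Here we use the distinctness of the differences $y_i-y_l$, and the fact that coincidences within $S$ or within $T$ do not depend on $\gamma$. In the first sum of (5), only $x_i$ then has a pole at $\tau_0$. Multiplying by $t_i(\tau)-t_l(\tau)$ and passing to the limit gives

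$$\mathbf a(t_i(\tau_0))\in W.$$

We claim that collisions occur at $L$ or more distinct points of the complex plane.

Suppose first that $\mathbf w$ does not take both signs on $S$. Replacing $\mathbf w$ by $-\mathbf w$ if necessary, it is non-negative on $S$, and so $w_l<0$ for some $l\in T$. This node collides with the $L$ nodes of $S$ at distinct real times, and hence at distinct points.

Suppose next that $\mathbf w$ takes both signs on $S$. After a change of sign, it has at least as many negative as positive entries on $T$. Choose $i\in S$ with $w_i>0$. This node collides with every $l\in T$ that has $w_l\le0$, and different $l$ give points of different moduli. If $w_l<0$, increasing $\kappa$ by one rotates the point by the angle $2\pi w_i/(w_i-w_l)\in(0,2\pi)$, which gives a second point. So each zero entry on $T$ gives one point and each negative entry gives two, at least $L$ in all.

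By Lemma 1, we conclude that $|J|=L+1$ and

$$W=\operatorname{span}\{\mathbf a(t):t\in\Omega\}$$

for a set $\Omega$ of $L$ nodes.

Return to $\tau=0$. For any $g\in J$, both expressions (5) for $\mathbf b_g$ lie in $W$ and have non-zero coefficients. Let $E$ be $S(g)$ or $T(g)$. By Lemma 1,

$$\Omega=\{t_v:v\in E\}\qquad\text{or}\qquad\prod_{t\in\Omega}t\cdot\prod_{v\in E}t_v=1. \tag{13}$$

The product over $S(g)$ is a constant times $e^{L\gamma}$, and the product over $T(g)$ is a constant times $e^{-L\gamma}$. Outside finitely many values of $\gamma$, this has two consequences. First, the second alternative in (13) cannot hold for both $S$ and $T$, so $\Omega$ is the node set of one of them. Second, that alternative then fails for every $E$ on the same side.

Hence the $L+1$ links of $J$ all have the same $S(g)$, or all have the same $T(g)$. The latter is excluded by (∗). We have shown that any $L$ or fewer signals are independent, and that $L+1$ signals are dependent only when they share a support over $\mathbf A$. This gives Non-degeneracy and completes the proof of Theorem 2. □

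## 5. The number of signals required

We can now return to the question raised in [1].

**Theorem 3.** *Fix $L\ge2$. Among designs made of groups of $L+1$ signals on distinct supports, the least size of a conclusive design is*

$$(L+o(1))\binom kL.$$

*The same holds among all designs of multiplicity at most $k^\delta$.*

**Proof.** The upper bound is Theorem 1. The lower bound is Theorem 2, with $k'=k$ and $\eta$ arbitrarily small. □

Larger groups cannot bring the count down to a linear one.

**Corollary 4.** *For fixed $L\ge2$ and large $k$, no design with $N\le k^{1+\delta}/(2L)$ is conclusive, whatever its multiplicity.*

**Proof.** The supports listed more than $k^\delta$ times involve fewer than $k/2$ atoms. Apply Theorem 2 to the rest of the design with $k'=\lceil k/2\rceil$. Append those atoms of $\mathbf A$ to $\mathbf A'$, and pad the result to $k$ atoms.

Now add the omitted signals one at a time, each at a generic point of its space $\operatorname{span}\mathbf A_S$. If $L$ or fewer earlier signals span a space containing $\operatorname{span}\mathbf A_S$, then there are exactly $L$ of them, and by Support they all have support $S$. A generic point avoids all the other spans of $L$ or fewer earlier signals. So Non-degeneracy is preserved, and both dictionaries represent every signal. □

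Consider in particular the $2k$ groups proposed in [1]. On the signals of Theorem 2, the procedure of [1] still finds the groups and returns $\mathbf A$, as claimed there. Yet a full-spark dictionary with only $\lceil k/2\rceil$ atoms, none taken from $\mathbf A$, represents the same signals exactly and with the same sparsity. Padded to $k$ atoms, it is a global minimizer of the K-SVD objective, Eq. (18) of [1].

Three limits of the lower bound should be kept in mind:

- It concerns the worst case allowed by the assumptions, and says nothing against random coefficients.
- The second factorization satisfies Support, but it is not required to satisfy Non-degeneracy with respect to its own supports. It splits every group of $L+1$ signals.
- The examples have $n=2L$. Adding zero rows puts them in any higher dimension, but at the cost of full rank, and the spark stays $2L+1$.

## 6. Conclusions

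We have studied how much of the Richness assumption of [1] is needed for uniqueness among all sparse factorizations. For fixed $L\ge2$, with groups of $L+1$ signals and no hypotheses beyond Support and Non-degeneracy, the required fraction of the supports tends to $L/(L+1)$. In this setting the count $(L+1)\binom kL$ is therefore asymptotically within a factor $1+1/L$ of the best possible.

We have not determined the order of the optimal count for designs of unrestricted multiplicity, nor how it changes when the spark is slightly larger than $2L+1$.
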